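# Rejection sampling for a product of densities: the minimax acceptance probability, and exact simulation without smoothness or hat function

Claude

*Autonomous unpublished manuscript*

**Summary.** Dai's rejection method simulates exactly from $f\propto g_1\cdots g_\iota$ on $\mathbf R^q$, using draws from the factors. It requires all but the last factor to be smooth, with a known lower bound on $\Delta g_l/g_l$. We improve this result in two ways. First, under the same hypotheses, we multiply the acceptance probability by at least $\rho_q^{\iota-1}$, where $\rho_q>1$ and $\rho_q=(e/2)^{q/2+o(q)}$. The new constant is exactly minimax among samplers that use the last factor only through draws. Second, we remove smoothness. Given draws and unnormalised values of the factors, a known uniform integrability bound suffices, even when no multiple of $\sum_l g_l$ dominates $f$. For classes defined by monotone translation-invariant norm bounds that can be met strictly, this condition is also necessary. Wherever the bounds are strict, the truncated means of our number of draws are optimal up to constants. Costs are counted in draws and evaluations, not in arithmetic operations.

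**Keywords:** Bernoulli factory; Exact Monte Carlo simulation; Monte Carlo fusion; Rejection sampling; Stopped Brownian motion; Uniform integrability.

## 1. Introduction

Posterior distributions are usually explored with Markov chains, whose output is dependent and only approximately correct. Rejection sampling has neither defect, but it asks for a hat function, that is, a known multiple of the proposal density lying above the target. Such a function may be hard to find, and for a given proposal it may not exist.

We study this difficulty when the target is a product of densities that can each be simulated, as happens when a data set is divided into batches.

### 1.1. Motivation: exact simulation from a product of densities

For $f\propto g_1g_2$, Dai (2017) draws $x\sim g_1$ and $y\sim g_2$, joins them by a Brownian bridge of duration $T$, and accepts $y$ with a probability determined by the bridge. The output is exact if $\log g_1$ is twice continuously differentiable, $\Delta g_1/g_1$ has a known lower bound, and a martingale condition holds. Further factors are treated in the same way. The natural factors of Dai's mixture posterior fail the smoothness condition, and he leaves their direct treatment open.

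Monte Carlo fusion (Dai et al., 2019) is a symmetric version of this method. Bayesian fusion (Dai et al., 2023; Chan et al., 2023) replaces rejection by particles and is consistent as their number grows. Pagani et al. (2026) approximate its weights, and Carlotti et al. (2026) estimate expectations under the product by regression. These later methods do not return exact draws.

Unbounded density ratios have been studied in other settings. Harsha et al. (2010) sample exactly when the normalised ratio can be evaluated. Asmussen et al. (1992) use a known tail bound and a Bernoulli factory to simulate stationary regenerative processes. Block and Polyanskiy (2023) and Block and Shetty (2026) study approximate sampling under divergence and coverage bounds. Vence-Nogueira (2026) samples exactly from Lipschitz tilts of a Gaussian.

We address two questions about products. How large can the acceptance probability be under Dai's hypotheses? What must be known about the factors for exact simulation to be possible at all?

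### 1.2. The new ideas and the structure of the paper

In Section 2 we stop the Brownian path on a sphere instead of at a fixed time. The Gaussian test on $|x-y|$ then becomes the test $|x-y|<R$. Under Dai's first two conditions this gives an exact algorithm (Theorem 2.1). It is minimax when the last factor is arbitrary and is seen only through draws (Theorem 2.2).

That analysis shows that Dai's hypotheses bound the normalised smooth factors. In Section 3 we need only a known bound on the mass that the product can put on sets of small probability under the factors. Draws and unnormalised values provide coins whose odds involve the normalised densities, and these coins drive a multilevel rejection sampler (Theorem 3.1).

Section 4 proves the converse and a matching cost bound for classes defined by monotone translation-invariant norms (Theorem 4.1). For $L^{p_l}$ bounds that can be met strictly, with $p_l>1$, exact simulation is possible if and only if $\sum_l1/p_l<1$. Section 5 treats Dai's nonsmooth mixture factors, and Section 6 is a discussion.

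## 2. Methodology for smooth factors

### 2.1. Preliminaries

Let $g_1,\dots,g_\iota$, $\iota\ge2$, be probability densities on $\mathbf R^q$, and put

$$
Z=\int\prod_{l=1}^\iota g_l\in(0,\infty),\qquad f=Z^{-1}\prod_{l=1}^\iota g_l .
$$

The factors are specified as $\tilde g_l=c_lg_l$, with $c_l>0$ unknown. A *sampler* is a measurable sequential procedure that uses independent draws from the factors, pointwise evaluations, and auxiliary randomness. It is *exact* on a class if, for every member and all constants $c_l$, it stops almost surely with an output of density $f$.

**Condition 2.1.** *For $l<\iota$, the density $g_l$ is positive and $C^2$, and a number $\kappa_l>0$ is known such that*

$$
\phi_l=\tfrac12\left(\Delta g_l/g_l+\kappa_l^2\right)\ge0 .
$$

With $\alpha=\nabla\log g_l$ we have $\Delta g_l/g_l=|\alpha|^2+\operatorname{div}\alpha$. So these are Dai's Conditions 2.1 and 2.2, with lower bound $-\kappa_l^2/2$. As in his algorithm, we assume in this section that $\phi_l$ can be evaluated and can be bounded above on bounded sets. His martingale condition is not needed.

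### 2.2. Brownian motion stopped on a sphere

Fix $l<\iota$ and omit the subscript. Let $j_q$ be the first positive zero of the Bessel function $J_{q/2-1}$, and put

$$
R=j_q/\kappa,\qquad u(z)=\Gamma(q/2)\left(\frac{2}{\kappa|z|}\right)^{q/2-1}J_{q/2-1}(\kappa|z|).
$$

Then $\Delta u=-\kappa^2u$ and $u(0)=1$. The function $u$ decreases to zero as $|z|$ increases to $R$, and we write $u(r)$ for its value at radius $r$. Since $(t^{q/2}J_{q/2}(t))'=t^{q/2}J_{q/2-1}(t)$,

$$
V:=\int_{|z|<R}u(z)\,dz=\left(2\pi j_q/\kappa^2\right)^{q/2}J_{q/2}(j_q).\tag{1}
$$

Let $B$ be Brownian motion from the origin, and let $\tau$ be its exit time from the ball of radius $r<R$. Let $\mathbb Q_r$ be the law of $(B_t)_{t\le\tau}$ weighted by $u(r)e^{\kappa^2\tau/2}$. For $|\xi|=r$, define $\mathbb Q_\xi$ by drawing a path from $\mathbb Q_r$ and applying an orthogonal map chosen uniformly among those that send its endpoint to $\xi$. Put

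$$
\beta(x,y)=E_{\mathbb Q_{x-y}}\exp\left\{-\int_0^\tau\phi(y+\omega_t)\,dt\right\}\quad\text{if }0<|x-y|<R,
$$

and $\beta(x,y)=0$ otherwise.

**Lemma 2.1.** *Each $\mathbb Q_r$ is a probability measure. Under Condition 2.1, for every $y$,*

$$
\int g(x)\beta(x,y)\,dx=Vg(y).\tag{2}
$$

*Proof.* The process $u(B_t)e^{\kappa^2t/2}$, stopped at $\tau$, is a martingale. Since $u\ge u(r)$ on the ball, monotone convergence gives $Ee^{\kappa^2\tau/2}\le1/u(r)$. Dominated convergence then gives equality, which is the first claim.

By Itô's formula,

$$
g(y+B_t)\exp\left\{\kappa^2t/2-\int_0^t\phi(y+B_s)\,ds\right\}\tag{3}
$$

is a local martingale. Up to time $\tau$ it is bounded by a constant multiple of the integrable variable $e^{\kappa^2\tau/2}$. Optional stopping gives

$$
u(r)g(y)=E_{\mathbb Q_r}\left[g(y+\omega_\tau)e^{-\int_0^\tau\phi(y+\omega_t)dt}\right].
$$

By orthogonal invariance, $\mathbb Q_r$ is the uniform mixture of the laws $\mathbb Q_\xi$. The right side is therefore the average of $g(x)\beta(x,y)$ over $|x-y|=r$. Multiply by the area of this sphere and integrate over $r\in(0,R)$. □

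As $\beta\le1$, the lemma implies $g\le1/V$. For Dirichlet eigenfunctions this inequality and its extremal are classical (Chiti, 1982). We use (2) to attain the sharp constant as an acceptance probability.

### 2.3. Rejection sampling for $f\propto\prod_l g_l$

**Algorithm 1: Rejection sampling with stopped paths.**

1. Draw $y\sim g_\iota$, and $x_l\sim g_l$ for $l<\iota$.
2. If $|x_l-y|\ge R_l$ for some $l$, return to step 1.
3. Independently for each $l<\iota$, take an upper bound $\bar\phi_l$ for $\phi_l$ on the ball of radius $R_l$ about $y$. Simulate a path $\omega\sim\mathbb Q_{x_l-y}$ at the times of a Poisson process of rate $\bar\phi_l$ on $[0,\tau]$. Mark each such time $t$ with probability $\phi_l(y+\omega_t)/\bar\phi_l$.
4. If no time is marked, output $y$. Otherwise return to step 1.

Step 3 uses the Poisson thinning of Beskos et al. (2006).

**Theorem 2.1.** *Under Condition 2.1, Algorithm 1 is exact, and each attempt is accepted with probability $Z\prod_{l<\iota}V_l$, where $V_l$ is given by (1).*

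*Proof.* Given the draws, an attempt is accepted with probability $\prod_{l<\iota}\beta_l(x_l,y)$. Integrate out the $x_l$ using (2). The accepted point has sub-probability density $g_\iota(y)\prod_{l<\iota}V_lg_l(y)$. □

**Remark 1.** The finitely many points in step 3 can be generated exactly. Take $\bar\phi>\kappa^2/2$ and put $\sigma^2=2\bar\phi-\kappa^2$. Let $G$ and $P$ be the Green function and Poisson kernel of the ball of radius $r$ for Brownian motion killed at rate $\sigma^2/2$. Under $\mathbb Q_r$ the points form a Markov chain. It moves from $z$ to an interior point $z'$ with density $\bar\phi\,G(z,z')u(z')/u(z)$, or ends at $\xi$ on the sphere with density $P(z,\xi)u(r)/u(z)$. With $d\xi$ the uniform law on the sphere,

$$
P(z,\xi)=\sum_{m\ge0}\frac{i_m(\sigma|z|)}{i_m(\sigma r)}Y_m\!\left(\frac z{|z|},\frac\xi r\right),\qquad G(z,z')=G_0(z-z')-\int P(z,\xi)G_0(\xi-z')\,d\xi .
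$$

Here $i_m(t)=t^{1-q/2}I_{m+q/2-1}(t)$, the $Y_m$ are the zonal harmonics, and $G_0$ is the Green function of the whole space. The $m$th coefficient is at most $(|z|/r)^m$, and $\sup|Y_m|$ grows polynomially. Both kernels can thus be computed to any prescribed accuracy. Moreover $P(z,\cdot)$ is bounded, and $G\le G_0$, which is proportional to a normal density with exponentially distributed variance. Each move can therefore be made by rejection with the series method (Devroye, 1986, Section IV.5).

### 2.4. The advantage of the new algorithm

#### 2.4.1. Optimality

Let $D_\iota$ be the number of draws from $g_\iota$. Algorithm 1 has $Z\,ED_\iota=\prod_{l<\iota}V_l^{-1}$ for every input.

**Theorem 2.2.** *Fix $\kappa_1,\dots,\kappa_{\iota-1}$. Suppose that a sampler is exact whenever Condition 2.1 holds and uses $g_\iota$ only through draws. It may know the other factors completely. Then*

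$$
\sup Z\,ED_\iota\ \ge\ \prod_{l<\iota}V_l^{-1},
$$

*where the supremum is over the inputs satisfying Condition 2.1.*

*Proof.* Fix an input and a ball $A$, and let $m$ be the average of $\prod_{l<\iota}g_l$ over $A$. Replace $g_\iota$ by $(1-s)g_\iota+s1_A/|A|$, and call the new target $f'$. Couple the two runs by replacing each draw from $g_\iota$, independently with probability $s$, by a uniform point of $A$. The runs differ with probability at most $s\,ED_\iota$. Hence

$$
s\,ED_\iota\ge f'(A)-f(A)=\frac{sm\{1-f(A)\}}{(1-s)Z+sm}.
$$

Divide by $s$, let $s\to0$, and shrink $A$ to the origin. This gives $Z\,ED_\iota\ge\prod_{l<\iota}g_l(0)$.

Let $H_t$ be the $N(0,tI)$ density, and put $u_+=u1_{\{|z|<R\}}$. As a distribution, $\Delta u_++\kappa^2u_+$ equals $|u'(R)|$ times surface measure on the sphere, so it is nonnegative. Thus $g=H_t*u_+/V$ satisfies Condition 2.1, and $g(0)\to1/V$ as $t\to0$. Use such a density for each $l<\iota$. □

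The first part of this proof gives a bound of a familiar type; compare Goc and Flamich (2024). For the densities in the second part, $\nabla\log g$ has linear growth, so they satisfy Dai's martingale condition too.

#### 2.4.2. The relation to Brownian bridge methods

Put $\rho_q=(ej_q/q)^{q/2}J_{q/2}(j_q)$. For example, $\rho_1\approx1.32$, $\rho_2\approx1.70$ and $\rho_{10}\approx10$.

**Proposition 2.1.** *We have $\rho_q>1$ and $\rho_q=(e/2)^{q/2+o(q)}$. For the same bounds $\kappa_l$ and every duration $T$, the acceptance probability of Algorithm 1 is at least*

*(a) $\rho_q^{\iota-1}$ times that of Dai's method (his Algorithms 1 and 5);*

*(b) $(2^{-q/6}\rho_q)^{\iota-1}$ times that of Monte Carlo fusion with Brownian proposals, when all the factors satisfy the hypothesis of Condition 2.1 and are labelled so that $\kappa_\iota$ is largest.*

Both gains grow exponentially with $q$, since $e/2>2^{1/3}$.

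*Proof.* Let $\beta_T(x,y)$ be the mean of $\exp(-\int_0^T\phi)$ along a Brownian bridge from $x$ to $y$. The process (3) is nonnegative and hence a supermartingale. Reversing the bridge gives

$$
\int g(x)H_T(x-y)\beta_T(x,y)\,dx\le e^{-\kappa^2T/2}g(y).\tag{4}
$$

Dai's test for one factor succeeds with probability $(2\pi T)^{q/2}H_T(x-y)\beta_T(x,y)$. By (4), his acceptance probability is at most

$$
Z\prod_{l<\iota}(2\pi T)^{q/2}e^{-\kappa_l^2T/2}\le Z\prod_{l<\iota}\left(\frac{2\pi q}{e\kappa_l^2}\right)^{q/2}=Z\prod_{l<\iota}\frac{V_l}{\rho_q}.\tag{5}
$$

Monte Carlo fusion draws $x_l\sim g_l$ for all $l$ and then $y\sim N(\bar x,TI/\iota)$. It accepts with probability $\exp\{-\sum_l|x_l-\bar x|^2/(2T)\}\prod_l\beta_{l,T}(x_l,y)$. Completing the square and using (4) bounds its acceptance probability by

$$
Z\iota^{q/2}(2\pi T)^{q(\iota-1)/2}\exp\left(-T\sum\nolimits_l\kappa_l^2/2\right).
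$$

Maximise over $T$ and use $\sum_l\kappa_l^2\ge\iota(\prod_{l<\iota}\kappa_l^2)^{1/(\iota-1)}$. The result is at most $\{\iota(1-1/\iota)^{\iota-1}\}^{q/2}$ times the right side of (5). Since $\iota(1-1/\iota)^{\iota-1}\le\iota/2\le2^{(\iota-1)/3}$, part (b) follows.

As $u$ is the first Dirichlet eigenfunction of the ball of radius $R$,

$$
1=u(0)\le e^{\kappa^2T/2}\int H_Tu_+<e^{\kappa^2T/2}(2\pi T)^{-q/2}V.
$$

Taking $T=q/\kappa^2$ gives $\rho_q>1$. The asymptotic formula follows from $j_q\sim q/2$ and $J_{q/2}(j_q)=-J'_{q/2-1}(j_q)\asymp q^{-2/3}$ (Abramowitz and Stegun, 1964, Section 9.5). □

## 3. Rejection sampling without smoothness or hat function

### 3.1. A weaker condition

From now on the factors are arbitrary Borel densities, and an evaluation returns a value of some $\tilde g_l$. Let $D$ be the total number of draws from the factors, and let $N$ be the total number of draws and evaluations. Put

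$$
\nu=\frac1\iota\sum_lg_l,\qquad w=\frac{\prod_lg_l}{\nu},
$$

with $w=0$ where $\nu=0$. We also write $\nu$ for the corresponding probability measure.

**Condition 3.1.** *A continuous, concave, nondecreasing function $\Lambda$ on $[0,1]$ is known, with $\Lambda(0)=0$, such that*

$$
\int_A\prod_lg_l\le\Lambda(\nu(A))\qquad\text{for all Borel sets }A.
$$

By Lemma 2.1, Condition 2.1 implies this with $\Lambda(s)=\iota s/\prod_{l<\iota}V_l$. Every product with $Z<\infty$ satisfies the inequality for some such function, for example $\Lambda(s)=\inf_{t\ge0}\{ts+\int(w-t)_+d\nu\}$. The condition asks only that one such function be known.

### 3.2. Three auxiliary coins

A coin has *odds* $\rho$ if it shows heads with probability $\rho/(1+\rho)$.

Fix a positive density $\psi$ that we can simulate and evaluate, and calibration constants $\zeta_l>0$. Define

$$
a_l=\frac1{c_l}\int\min(\tilde g_l,\zeta_l\psi),\qquad b_l=\frac1{\zeta_l}\int\min(\tilde g_l,\zeta_l\psi),\qquad a=\prod_la_l,\qquad\theta=\prod_l\min(a_l,b_l).
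$$

These numbers are positive, and the algorithm does not need to know them. The next lemma combines the bridge sampling identity (Meng and Wong, 1996) with a race of the kind used by Gonçalves et al. (2017).

**Lemma 3.1.** *Let $\lambda>0$ and $\nu(y)>0$, and suppose that the values $\tilde g_l(y)$ are given. A coin with odds $\lambda w(y)$ can be flipped with at most $\iota/a$ expected draws, and at most $2\iota/\theta$ expected draws and evaluations.*

*If each $\zeta_l$ is the largest value of $\tilde g_l/\psi$ over $\iota+1$ pilot draws from $g_l$, then $E(1/a)\le e$.*

*Proof.* An event of probability $a_l$ is obtained by drawing $X\sim g_l$ and succeeding with probability $\min\{1,\zeta_l\psi(X)/\tilde g_l(X)\}$. An event of probability $b_l$ is obtained by drawing $X\sim\psi$ and succeeding with probability $\min\{1,\tilde g_l(X)/(\zeta_l\psi(X))\}$. With $v_l=\tilde g_l(y)/\zeta_l$ we have $g_l(y)=v_la_l/b_l$.

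Choose $J\in\{0,\dots,\iota\}$ with weights $\lambda\prod_lv_l,\ v_1/\iota,\dots,v_\iota/\iota$. If $J=0$, test all the $a_l$-events. If $J\ge1$, test the $b_l$-events for $l\ne J$ and, if they all succeed, the $a_J$-event. Repeat until all the tests of a pass succeed, and report heads if $J=0$ in that pass. The odds are

$$
\frac{\lambda\prod_lv_la_l}{\iota^{-1}\sum_lv_la_l\prod_{i\ne l}b_i}=\lambda w(y).
$$

Every pass is final with probability at least $\theta$. A pass that reaches an $a_l$-event is final with probability at least $a$, and only such passes use draws from the factors. This gives the cost bounds.

Finally, let $F_l$ be the distribution function of $\tilde g_l(X)/\psi(X)$ for $X\sim g_l$. Then $a_l\ge F_l(\zeta_l)$. With pilot draws, $F_l(\zeta_l)$ is stochastically at least the maximum of $\iota+1$ uniform variables. So $E(1/a_l)\le1+1/\iota$, and the $a_l$ are independent. □

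The next construction is Huber's (2016, 2017), with constants chosen for our purpose.

**Lemma 3.2.** *Let $x\in[0,1/4]$ be unknown, and suppose that coins with odds $\lambda x$ are available for $\lambda\in[1,2]$. Then a Bernoulli$(x)$ variable can be generated with at most 24 expected flips. It equals 1 only if some flip shows heads.*

*Proof.* Put $\lambda_j=2^{1-2^{-j}}$, and start with $i=1$ and $j=0$. Flip coins with odds $\lambda_jx$, decreasing $i$ by one on heads and increasing it by one on tails. If $i=0$, return 1. If $i=2^{j+2}$, return 0 with probability $3/4$, and otherwise increase $j$ by one and continue.

The upward drift is at least $1/3$. Stage $j$ is reached with probability at most $4^{-j}$ and then lasts at most $3\cdot2^{j+2}$ expected flips. The sum over $j$ is 24.

Consider $(\lambda_jx)^i$, replaced by the output once the procedure stops. A flip preserves its mean, because $(\rho\cdot\rho^{i-1}+\rho^{i+1})/(1+\rho)=\rho^i$. A change of stage does too, because $(\lambda_{j+1}/\lambda_j)^{2^{j+2}}=4$. It is therefore a bounded martingale started at $x$, and the output has mean $x$. □

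For $t>0$ and an integer $m\ge2$, the *$(t,m)$-filter* at $y$ is a walk started at 1 and driven by coins with odds $\rho=w(y)/t$. It moves up on heads and down on tails. It *passes* if it reaches $m$ before 0.

**Lemma 3.3.** *Let $\pi(y)$ be the probability of passing and $L(y)$ the expected number of flips. Then $w(1-\pi)\le t$ and $L\le2m$. Where $w\le t/2$, we have $\pi\le2^{1-m}$ and $L\le3$.*

*Proof.* The gambler's ruin formula gives $\pi=\rho^{m-1}/(1+\rho+\dots+\rho^{m-1})$, which implies both bounds involving $\pi$. If $\rho\le1/2$, the downward drift is at least $1/3$, so $L\le3$.

For $\rho\notin\{0,1\}$, Wald's identity gives $L=(m\pi-1)(\rho+1)/(\rho-1)$. In terms of $v=1/\rho$,

$$
L=\sum_{i=1}^{m-1}\frac{(1+v)(1+v+\dots+v^{i-1})}{1+v+\dots+v^{m-1}}\le2m .
$$

For $\rho=1$ we have $L=m-1$. □

### 3.3. Dividing the target into levels

We discretise $\Lambda$ as is customary in interpolation theory (Brudnyi and Krugljak, 1991). Note that $\Lambda>0$ on $(0,1]$ and that $\Lambda(s)/s$ is nonincreasing. Put $s_0=1$, and write $\Lambda_k=\Lambda(s_k)$ and $r_k=\Lambda_k/s_k$. For $k\ge1$, let $s_k$ be the largest $s\in(0,s_{k-1})$ with

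$$
\Lambda(s)\le\Lambda_{k-1}/2\qquad\text{and}\qquad\Lambda(s)/s\ge2r_{k-1}.
$$

Filter $k$ is the $(2r_k,m_k)$-filter with $m_k=1+\lceil\log_2(1/s_k)\rceil$. Its passing probability is $\pi_k$.

If no such $s$ exists, then $\Lambda(s)/s<2r_{k-1}$ for all $s>0$, and level $k$ is the last. In that case put $s_k=\Lambda_k=m_k=0$ and $r_k=2r_{k-1}$, and let filter $k$ fail without any flip.

By continuity, at every level

$$
\Lambda_k\le\Lambda_{k-1}/2\quad\text{and}\quad r_k\ge2r_{k-1},\quad\text{with equality in at least one.}\tag{6}
$$

It follows that $s_k\le4^{-k}$ and $m_ks_k\le(2+2k)4^{-k}$. Hence $m_ks_k\le1$ and $\sum_{k\ge1}m_ks_k\le2$.

If $A=\{w>r_k\}$ has $\nu(A)>0$, Condition 3.1 gives $\Lambda(\nu(A))/\nu(A)>r_k$. This forces $\nu(A)<s_k$, and it is impossible at a last level. Therefore

$$
\nu(w>r_k)\le s_k,\qquad\int_{w>r_k}w\,d\nu\le\Lambda_k.\tag{7}
$$

On $\{w\le r_k\}$, Lemma 3.3 gives $\pi_k\le s_k$. Together with (7) this yields

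$$
\int\pi_k\,d\nu\le2s_k,\qquad\int w\pi_k\,d\nu\le2\Lambda_k,\qquad w(1-\pi_k)\le2r_k\quad\nu\text{-a.e.}\tag{8}
$$

Define the measures

$$
d\mu_k=w\,\pi_1\cdots\pi_{k-1}(1-\pi_k)\,d\nu,\qquad k\ge1.
$$

By (8) and $Z\le\Lambda_0$, their masses satisfy $|\mu_k|\le2\Lambda_{k-1}$. Their sum telescopes, and the mass remaining after $k$ terms is at most $2\Lambda_k$. So $\sum_k\mu_k$ has density $Zf$.

A *trial at level $k$* proceeds as follows.

1. Draw $y\sim\nu$, and evaluate the $\tilde g_l(y)$.
2. Run filters $1,\dots,k-1$ in turn. The trial fails as soon as one does not pass.
3. Succeed with probability $x=w(y)\{1-\pi_k(y)\}/(8r_k)$, using Lemma 3.2.

By (8), $x\le1/4$. The coin with odds $\lambda x$ needed in step 3 is made by flipping a coin with odds $\rho=\lambda w(y)/(8r_k)$. On tails, report tails. On heads, run filter $k$; report heads if it does not pass, and start again if it does.

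**Lemma 3.4.** *The point of a successful trial has sub-probability law $\mu_k/(8r_k)$. A trial uses at most 81 expected coins of Lemma 3.1.*

*Proof.* The first claim holds by construction. Put $\pi_0=1$. By Lemma 3.3, (7) and (8), the expected number of flips in step 2 is at most

$$
\sum_{j\ge1}\left\{3\int\pi_{j-1}\,d\nu+2m_js_j\right\}\le3+2+4=9.
$$

One coin in step 3 takes at most $1+\rho$ expected direct flips and at most $\rho$ expected runs of filter $k$, where $\rho\le w/(4r_k)$. It thus costs at most 2 flips where $w\le r_k$, and at most $1+m_kw/r_k$ elsewhere. By (7), the $\nu$-average of this bound is at most $2+m_ks_k\le3$. Step 3 therefore costs at most $24\cdot3=72$ flips. □

### 3.4. The algorithm

We choose a level at random and amplify its success probability. This idea is due to Asmussen et al. (1992). The filters allow it to be used with unknown normalising constants, and the spacing (6) makes its cost sharp.

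Put $S=\sum_{k\ge1}\Lambda_{k-1}\le2\Lambda_0$ and $A_k=r_k/\Lambda_{k-1}$.

**Algorithm 2: Rejection sampling under Condition 3.1.**

1. Choose level $k$ with probability $\Lambda_{k-1}/S$.
2. Run Lemma 3.2 with the following coin for each $\lambda$. With probability $1/(1+\lambda A_k)$ report tails. Otherwise run a trial at level $k$; report heads if it succeeds, and start the coin again if it fails.
3. If Lemma 3.2 returns 1, output the point of the first successful trial of this round. Otherwise return to step 1.

**Theorem 3.1.** *Under Condition 3.1, Algorithm 2 is exact. There is an absolute constant $C$ such that, for all $n\ge1$,*

$$
E(D\wedge n)\le C\iota^2\,\frac{n\Lambda(1/n)}Z\tag{9}
$$

*if the $\zeta_l$ are chosen by pilot draws, and*

$$
E(N\wedge n)\le\frac{C\iota}\theta\,\frac{n\Lambda(1/n)}Z\tag{10}
$$

*for any fixed $\zeta_l$.*

*Proof.* By Lemma 3.4, the coin in step 2 has odds $\lambda x$, where

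$$
x=\frac{A_k|\mu_k|}{8r_k}=\frac{|\mu_k|}{8\Lambda_{k-1}}\le\frac14.
$$

The procedure of Lemma 3.2 sees only whether trials succeed. Given this information, the successful points have law $\mu_k/|\mu_k|$. One round therefore outputs the sub-probability law

$$
\sum_k\frac{\Lambda_{k-1}}S\,\frac{\mu_k}{8\Lambda_{k-1}},
$$

whose density is $Zf/(8S)$. So the algorithm is exact for every value of the $\zeta_l$, and it runs $8S/Z$ expected rounds.

A coin in step 2 uses at most $2A_k$ expected trials, so a round at level $k$ uses at most $48A_k$. Let $K\ge1$ bound the expected cost of a trial. By Lemmas 3.1 and 3.4 we may take $K=82\iota/a$ when counting draws, and $K=164\iota/\theta$ when counting draws and evaluations. The map $x\mapsto x\wedge n$ is concave and subadditive. Wald's identity then bounds the truncated mean cost by

$$
\frac{8S}Z\sum_k\frac{\Lambda_{k-1}}S\min(n,48KA_k)\le\frac{384K}Z\sum_k\min(n\Lambda_{k-1},r_k).\tag{11}
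$$

Put $r=n\Lambda(1/n)$, and choose $j$ with $s_j<1/n\le s_{j-1}$. Then $r_{j-1}\le r$ and $n\Lambda_j\le r$. By the inequalities in (6), the terms with $k<j$ sum to at most $2r$, and so do the terms with $k>j$. By the equality in (6), the term $k=j$ is at most $2r$. The last sum in (11) is thus at most $6r$, which proves (10).

For (9), average over the pilot draws using $E(1/a)\le e$. The $\iota(\iota+1)$ pilot draws are absorbed in the bound, because $r\ge\Lambda(1)\ge Z$. □

**Remark 2.** For linear $\Lambda$, letting $n\to\infty$ gives a finite mean cost. In particular, known upper bounds on all but one of the normalised factors can replace all three of Dai's conditions.

**Remark 3.** Suppose that Condition 3.1 holds with $g_\iota$ in place of $\nu$. The same proof then works with $w=\prod_{l<\iota}g_l$. The race in Lemma 3.1 is between $\lambda\prod_{l<\iota}v_la_l$ and $\prod_{l<\iota}b_l$, so $g_\iota$ is never evaluated.

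## 4. Necessity of the condition and optimality of the cost

### 4.1. Classes defined by norms

For each $l$, let $\|\cdot\|_l$ be a $[0,\infty]$-valued functional on nonnegative Borel functions. Assume that it is positively homogeneous, subadditive, monotone and translation invariant. Multiples of Lebesgue and Orlicz norms are examples. So is the zero functional, which imposes no restriction.

Let $\mathcal C$ be the class of inputs with $0<Z<\infty$ and $\|g_l\|_l\le1$ for all $l$. Call a member *interior* if $\max_l\|g_l\|_l\le1-\delta$ for some $\delta\in(0,1)$. Define

$$
\Lambda^*(s)=\sup\left\{\int\prod_lh_l:\ h_l\ge0,\ \|h_l\|_l\le1,\ \sum_l\int h_l\le\iota s\right\}.
$$

**Theorem 4.1.** *Suppose that $\mathcal C$ has an interior member.*

*(a) An exact sampler on $\mathcal C$ exists if and only if $\Lambda^*(s)\to0$ as $s\to0$.*

*(b) In that case Algorithm 2, with pilot draws and a function $\Lambda$ depending only on the norms, is exact on $\mathcal C$. At every member and for all $n\ge1$, it satisfies*

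$$
E(D\wedge n)\le C\iota^2\,n\min\{1,\Lambda^*(1/n)/Z\},
$$

*with $C$ an absolute constant.*

*(c) At every interior member and for all $n\ge\iota$, every exact sampler on $\mathcal C$ satisfies*

$$
E(D\wedge n)\ge\frac{\delta^\iota}{2\iota}\,n\min\{1,\Lambda^*(1/n)/Z\},
$$

*however many evaluations it makes.*

*Proof.* Suppose first that $\Lambda^*(0+)=0$. Take functions $h_l$ admissible for $\Lambda^*(s)$, and let $0<v\le1$. Cut $\mathbf R^q$ into $\lceil s/v\rceil$ parallel slabs of equal $\sum_lh_l$-mass. The restrictions to each slab are admissible for $\Lambda^*(v)$. Hence $\Lambda^*(s)\le(1+s/v)\Lambda^*(v)$. The function

$$
\Lambda(s)=\inf_{0<v\le1}(1+s/v)\Lambda^*(v)
$$

is concave and nondecreasing, and $\Lambda^*\le\Lambda\le2\Lambda^*$ on $(0,1]$. It is therefore continuous, with $\Lambda(0)=0$. Taking $h_l=g_l1_A$ shows that Condition 3.1 holds throughout $\mathcal C$. Theorem 3.1 now gives (b) and the sufficiency in (a).

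To prove (c), take $h_l$ admissible for $\Lambda^*(1/n)$, with $W=\int\prod_lh_l>0$. By monotone convergence it is enough to consider bounded $h_l$ that vanish outside a ball $A$. Put $A_z=A+z$ and $\epsilon_l=\delta\int h_l$, so that $0<\epsilon_l\le\delta\iota/n<1$. Define the densities

$$
g_l'=\lambda_lg_l1_{A_z^c}+\delta h_l(\cdot-z),\qquad\lambda_l=\frac{1-\epsilon_l}{\int_{A_z^c}g_l}.
$$

For large $|z|$ we have $1-\epsilon_l\le\lambda_l\le1$. Then $(g_l')$ belongs to $\mathcal C$, and its target satisfies

$$
f'(A_z)\ge\frac{\delta^\iota W}{Z+\delta^\iota W}.
$$

Present this input as $\tilde g_l'=c_lg_l'/\lambda_l$, which equals $\tilde g_l$ outside $A_z$.

Run the sampler on both inputs with the same auxiliary randomness. Mark each draw from $g_l$ independently with probability $1-\lambda_l$. If a draw is unmarked and lies outside $A_z$, give it to the second run. Otherwise give the second run a draw from the density proportional to $h_l(\cdot-z)$. The second run then receives draws from $g_l'$.

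The second run can output a point of $A_z$ only if a draw is marked, or if a draw, evaluation point or output of the first run lies in $A_z$. The first run is almost surely finite, so the probability of the latter event tends to zero as $|z|\to\infty$. Consequently

$$
\frac{\delta^\iota W}{Z+\delta^\iota W}\le E\min(1,\iota D/n)\le\frac\iota n\,E(D\wedge n).
$$

The left side is at least $\frac12\delta^\iota\min(1,W/Z)$. Taking the supremum over the $h_l$ proves (c).

Finally, $D<\infty$ almost surely implies $E(D\wedge n)/n\to0$. So (c) gives the necessity in (a). □

**Remark 4.** Let $n\to\infty$ in (c). A finite mean at a single interior member forces $\Lambda^*(s)\le Ms$ for some $M$, and hence $\prod_lg_l\le M\nu$ almost everywhere throughout $\mathcal C$. Conversely, such a bound gives a finite mean by Remark 2. For these classes, a hat function for the normalised factors is necessary and sufficient for a finite mean cost, although exactness does not need one.

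### 4.2. An example: bounds in $L^p$

**Corollary 4.1.** *Let $\mathcal C$ be given by $\|g_l\|_{L^{p_l}}\le M_l$, with $1<p_l\le\infty$, and suppose that it has an interior member. Put*

$$
p=\min_lp_l,\qquad\gamma=\frac{1-\sum_l1/p_l}{1-1/p}.
$$

*An exact sampler on $\mathcal C$ exists if and only if $\gamma>0$. For fixed $\zeta_l$, Algorithm 2 has $EN<\infty$ if $\gamma=1$, and $\mathrm P(N>n)=O(n^{-\gamma})$ if $0<\gamma<1$. In the latter case, every exact sampler has $ED^\gamma=\infty$ at every interior member.*

*Proof.* Take $h_l=M_lv^{-1/p_l}1_A$ with $|A|=v\le1$. Each $h_l$ has mass at most $M_lv^{1-1/p}$, and the product has integral $v^{1-\sum_l1/p_l}\prod_lM_l$. So $\Lambda^*(s)\ge cs^\gamma$ for some $c>0$ and all small $s$.

If $\gamma>0$, label the factors so that $p_\iota=p$. Since $\gamma+(1-\gamma)/p+\sum_{l<\iota}1/p_l=1$, Hölder's inequality gives

$$
\int\prod_lh_l\le\left(\int h_\iota\right)^\gamma M_\iota^{1-\gamma}\prod_{l<\iota}M_l
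$$

for all admissible $h_l$. Thus $\Lambda^*(s)\asymp s^\gamma$. The existence criterion and the upper bounds follow from Theorem 4.1, (10) and $\mathrm P(N>n)\le E(N\wedge n)/n$.

Let $0<\gamma<1$. The variables $n^{\gamma-1}(D\wedge n)$ are bounded by $D^\gamma$ and tend to zero. If $ED^\gamma$ were finite, their means would tend to zero, contrary to Theorem 4.1(c). □

For instance, let $g_1=g_2$ be the Beta$(\alpha,1)$ density, with $1/2<\alpha<1$. No multiple of $g_1+g_2$ dominates $f$. Both factors lie in $L^p$ for $2<p<1/(1-\alpha)$, so the corollary applies.

## 5. Exact simulation for finite mixture models

This section uses the notation of Dai's Section 5. The parameter of a $K$-component normal mixture is $x=(u_1,\dots,u_{K-1},\eta,\delta_1,\dots,\delta_K)\in\mathbf R^{2K}$, with weights $p_k\propto e^{u_k}$ and $u_K=0$. The prior has parameters $a,b,\sigma_k,\varrho_k>0$ and $\mu_k\in\mathbf R$. A nonempty batch $I$ containing a fraction $\chi$ of the observations $z_i$ gives the factor $g\propto|\eta|^de^{U}$, where $d=|I|+\chi(2a-1)>0$ and

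$$
U=\sum_{i\in I}\log\sum_kp_ke^{-(z_i\eta-\delta_k)^2/2}-\chi\left\{b\eta^2+\sum_k\frac{\sigma_k}2(\delta_k-\eta\mu_k)^2-\sum_k\varrho_k\log p_k\right\}.
$$

The posterior is proportional to the product of these factors. For a small batch, $g$ can be simulated by expanding over allocations into Dirichlet and normal-gamma terms. Since $\log g$ is singular at $\eta=0$, Dai smooths the factors and adds a further rejection step. The following bound makes this unnecessary.

**Lemma 5.1.** *Put $L=\sum_{i\in I}(1+z_i^2)+\chi\{2b+\sum_k\sigma_k(1+\mu_k^2)+\sum_k\varrho_k\}$. Then*

$$
\sup g\le44\sqrt{1+d}\,\left(\frac L{2\pi}\right)^K.
$$

*Proof.* The eigenvalues of the Hessian of $\log p_k$ are at least $-1$. Those of $\log p_k-(z_i\eta-\delta_k)^2/2$ are at least $-(1+z_i^2)$. Taking the logarithm of a sum of exponentials preserves such a bound, so $U+L|x|^2/2$ is convex.

The density $g$ is continuous and vanishes at infinity. It thus has a maximiser $y$, whose $\eta$-coordinate $\eta_0$ is nonzero. Stationarity at $y$ gives

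$$
g(y+v)\ge g(y)\left(|1+t|e^{-t}\right)^de^{-L|v|^2/2},\qquad t=v_\eta/\eta_0 .
$$

If $L\eta_0^2\ge1$, integrate over $t\ge0$, where $(1+t)e^{-t}\ge e^{-t^2/2}$. This gives $1\ge g(y)(2\pi/L)^K/(2\sqrt{1+d})$. Otherwise integrate over $t\le-2$, where $|1+t|e^{-t}\ge1$. This gives $1\ge g(y)(2\pi/L)^K\Phi(-2)$, and the normal tail probability $\Phi(-2)$ exceeds $1/44$. □

Condition 3.1 therefore holds with an explicit linear $\Lambda$. Algorithm 2 simulates the posterior exactly from the unsmoothed factors, with a finite mean cost for fixed $\zeta_l$.

## 6. Discussion

Under Dai's hypotheses, stopping the auxiliary path on a sphere gives the best constant in the acceptance probability that holds over the whole class. Without smoothness, and for the norm classes of Section 4, the function $\Lambda^*$ determines whether exact simulation is possible and how many draws it takes.

The results have limits. Section 2 compares numbers of attempts, and we have not bounded the work spent simulating paths within an attempt. The costs can still be exponential in $q$ and $\iota$, so we make no claim of practical efficiency for large mixture models. The constants in parts (b) and (c) of Theorem 4.1 are far apart when $\iota$ is large. Finally, both lower bounds rely on at least one factor having no known regularity. They do not rule out faster methods when every factor is smooth.

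## References

Abramowitz M. and Stegun I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Asmussen S., Glynn P. W. and Thorisson H. (1992). Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*, **2**: 130–157.

Beskos A., Papaspiliopoulos O., Roberts G. O. and Fearnhead P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society*, B, **68**: 333–382.

Block A. and Polyanskiy Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Block A. and Shetty A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Brudnyi Yu. A. and Krugljak N. Ya. (1991). *Interpolation Functors and Interpolation Spaces*, Vol. I. North-Holland.

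Carlotti P., Liu S. and Yao Y. (2026). Product Monte Carlo: expectation under a product of densities. arXiv:2610.12702.

Chan R. S. Y., Pollock M., Johansen A. M. and Roberts G. O. (2023). Divide-and-conquer fusion. *Journal of Machine Learning Research*, **24**(193): 1–82.

Chiti G. (1982). A reverse Hölder inequality for the eigenfunctions of linear second order elliptic operators. *Zeitschrift für angewandte Mathematik und Physik*, **33**: 143–148.

Dai H. (2017). A new rejection sampling method without using hat function. *Bernoulli*, **23**: 2434–2465. Our numbering follows the manuscript version, *A new rejection sampling method without using hat function and exact simulation for the posterior of finite mixture models*.

Dai H., Pollock M. and Roberts G. O. (2019). Monte Carlo fusion. *Journal of Applied Probability*, **56**: 174–191.

Dai H., Pollock M. and Roberts G. O. (2023). Bayesian fusion: scalable unification of distributed statistical analyses. *Journal of the Royal Statistical Society*, B, **85**: 84–107.

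Devroye L. (1986). *Non-Uniform Random Variate Generation*. Springer.

Goc D. and Flamich G. (2024). On channel simulation with causal rejection samplers. *IEEE International Symposium on Information Theory*.

Gonçalves F. B., Łatuszyński K. and Roberts G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, **31**: 732–745.

Harsha P., Jain R., McAllester D. and Radhakrishnan J. (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory*, **56**: 438–449.

Huber M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, **25**: 577–591.

Huber M. (2017). Optimal linear Bernoulli factories for small mean problems. *Methodology and Computing in Applied Probability*, **19**: 631–645.

Meng X.-L. and Wong W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statistica Sinica*, **6**: 831–860.

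Pagani F., Johansen A. M. and Roberts G. O. (2026). Approximate Bayesian fusion. arXiv:2610.41067.

Vence-Nogueira R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
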